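\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sech}{sech}
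\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{On the control of climate equations with a fuel cost: impulsive limits and a criterion for model reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A slow variable (the climate) is driven, in the Wong--Zakai scaling, by a damped and randomly forced fast variable (the weather) with an energy-preserving quadratic self-interaction. Only the weather is controlled. For quadratic control costs, the optimal cost is known to converge to that of the reduced stochastic equation. We find the limit for convex control costs under a compactness assumption that allows linear growth. The limit is the value of an impulse control problem whose jumps are generated by the full nonlinear weather equation. It equals the reduced value for all slow equations and state costs if and only if the unit ball of the recession function of the cost satisfies Nagumo's invariance condition for the self-interaction. Superlinear costs always satisfy this condition. When the weather solves the damped two-dimensional Euler equations with smooth noise and a force $u$ costs $\int_0^T\|u_t\|_{H^s}dt$, the reduced problem gives the correct limit for all data if and only if $s=0$ or $s=1$.
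\end{abstract}

\maketitle

\section{Introduction}

Flandoli, Guatteri, Pappalettera and Tessitore \cite{FGPT} proved that, for quadratic coercive control costs, Wong--Zakai convergence of an uncontrolled system implies convergence of the optimal costs and of the optimal controls. Their last example \cite[Section 5.2]{FGPT} is a climate model with fast-fast interaction,
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
dX_t=b(X_t)\,dt+\sigma(X_t)Q_t\,dt, & X_0=x_0,\\[1mm]
dQ_t=q(Q_t,Q_t)\,dt-\dfrac1\e Q_t\,dt+\dfrac1\e u_t\,dt+\dfrac1\e G\,dW_t,\qquad & Q_0=0.
\end{array}\right.
\end{equation}
Here $X$ is the climate, $Q$ is the weather, and $u$ is the control force, which in \cite{FGPT} lies in the range of $G$. The reduced equation is
\begin{equation}\label{red}
d\hat X_t=\hat b(\hat X_t)\,dt+\sigma(\hat X_t)u_t\,dt+\sigma(\hat X_t)G\,dW_t,\qquad \hat X_0=x_0.
\end{equation}
The drift $\hat b$ is the sum of $b$, the Stratonovich correction and $\sigma\hat q$, where $\hat q$ is a Gaussian average of $q$. Thus \eqref{red} remembers the nonlinearity through a single vector.

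We ask whether \eqref{red} is still the right model when the controller pays for \emph{fuel}, that is, for a norm of the force and not for its square. The question comes from the scaling of \eqref{sys}. In the variables $P=\e Q$ and $\tau=t/\e$, a force $u_t=\e^{-1}a(t/\e)$ gives
\begin{equation}\label{fast}
\dot P=q(P,P)-P+a,
\end{equation}
up to a noise of size $\sqrt\e$. The nonlinearity is no longer small. With the cost $|u|^p$, the price of this force is of order $\e^{1-p}$. So linear growth is exactly the case in which the controller can afford the nonlinear dynamics that the reduction has discarded. We determine when it pays to use them, and what replaces \eqref{red} when it does.

Stochastic model reduction for climate goes back to \cite{Ha,MTV}; see \cite{AFP} for $q=0$ and \cite{FP,DP} for fluid equations. Control problems with wideband noise were studied in \cite{KRu} and, for singular controls, in \cite{KRa}. There the control acts directly on the slow variable. That control and homogenization need not commute was observed, for quadratic costs and other fast dynamics, in \cite{ZLPH}. For \eqref{sys}, the only convergence result we know is that of \cite{FGPT}. Its proof uses quadratic backward equations. Subquadratic costs lead to superquadratic backward equations, which are ill posed in general \cite{DHB}, and for a fuel cost the Hamiltonian is not even finite. We work directly with the controlled trajectories.

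Several ideas are borrowed. Subtracting an Ornstein--Uhlenbeck process from the weather is the linearisation trick of \cite{DP}. Describing a jump by a path in a fictitious time is classical in impulsive control \cite{BR}; see \cite{DH} for minimal jump costs and \cite{CKM} for jumps shaped by uncontrolled fast dynamics. The use of a quadratic term to reach directions that are not forced comes from the controllability theory of fluids \cite{AS}.

\subsection{A motivating example: three weather modes}\label{sec-triad-intro}
Let $Q\in\R^3$, $G=I$, and
\begin{equation}\label{triad}
q(v,v)=(-v_1v_3,\ v_2v_3,\ v_1^2-v_2^2),\qquad dX_t=b(X_t)\,dt+Q^3_t\,dt .
\end{equation}
Only the first two modes can be forced, and the price is $\int_0^T|u_t|\,dt$. The reduced equation is $d\hat X=b(\hat X)dt+dW^3$, in which the control does not appear. We shall see that in the true limit the controller can make the climate jump by any amount $y$, at the price
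\[
\arcosh\big(e^{|y|}\big).
\]
This behaves like $\sqrt{2|y|}$ for small jumps and like $|y|+\log2$ for large ones. A concave intervention cost has emerged from a convex, homogeneous one.

\subsection{The controlled model and the results}
We minimize
\[
\E\Big[\int_0^T\big(f(X_t)+\ell(u_t)\big)dt+h(X_T)\Big],
\]
with $f,h$ bounded and Lipschitz, and $\ell\ge0$ convex with $\ell(0)=0$. The drift $b$ is Lipschitz and $\sigma$ is of class $C_b^2$. Our assumptions on the weather cover every continuous energy-preserving $q$ on a Hilbert space, and also the two-dimensional Euler nonlinearity with smooth noise. The force need not lie in the range of $G$. Unlike \cite{FGPT}, we require the control cost to be convex and independent of the state.

Let $\J^\e$ and $\hat\J$ be the optimal costs for \eqref{sys} and \eqref{red}. Let $N(v)=\lim_{\lambda\to\infty}\ell(\lambda v)/\lambda$ and $B=\{N\le1\}$. In $i$) and $ii$) we suppose that the sublevel sets of $\ell$ are compact, in the sense of Assumption \ref{ass-compact}. We prove the following.

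\smallskip
$i$) $\J^\e$ converges to the value $\bar\J$ of an impulse control problem whose jumps are generated by \eqref{fast} (Theorem \ref{thm-limit}).

$ii$) $\bar\J=\hat\J$ for all slow equations and state costs if and only if $q$ points nowhere out of $B$ (Theorem \ref{thm-criterion}). This holds for every superlinear $\ell$, and for every $\ell$ if $q=0$.

$iii$) When $\bar\J<\hat\J$, asymptotically optimal controls concentrate, and no subsequence converges in $L^1$ (Corollary \ref{cor-conc}).

$iv$) For Euler weather on the torus and $\ell(u)=\|u\|_{H^s}$, $s\in\R$, one has $\J^\e\to\hat\J$ for all data if and only if $s\in\{0,1\}$ (Theorem \ref{thm-euler}). If finitely many Fourier modes are forced and $\ell$ is a norm on their span, the condition is that their wave vectors lie on a line through the origin or on a circle centred there (Theorem \ref{thm-modes}).

\section{A framework for two-scale control problems with convex costs}

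\subsection{Settings}
Let $V_1\subset V\subset H$ be real separable Hilbert spaces, densely embedded, with norms $|v|\le\|v\|\le\|v\|_{V_1}$ on $H$, $V$, $V_1$ respectively. The three spaces may coincide. The inner product of $H$ is $\la\cdot,\cdot\ra$, and $(e_i)$ is an orthonormal basis of $H$. Let $W$ be a cylindrical Wiener process on $H$ with augmented natural filtration $(\F_t)$. The horizon $T>0$ is fixed. For functions on $(0,\infty)$ we write $|p|_1=\int_0^\infty|p|\,d\tau$ and $\|p\|_1=\int_0^\infty\|p\|\,d\tau$.

\begin{Assumption}[The weather]\label{ass-weather}\

(Hp 1-$G$) The operator $G:H\to V_1$ is Hilbert--Schmidt.

(Hp 1-$q$) The map $q$ is symmetric, bilinear, and continuous from $V\times V$ to $H$ and from $V_1\times V_1$ to $V$. Writing $q(v)=q(v,v)$, there is $\kappa>0$ such that
\[
\la q(v),v\ra=0,\qquad |\la q(w),v\ra|\le\kappa\|v\|\,|w|^2,\qquad v,w\in V .
\]

(Hp 1-$z$) For all $o\in C([0,\infty);V_1)$ and $a\in L^1(0,\infty;V)$, the equation $\dot z=q(z+o)-z+a$, $z(0)=0$, has a solution in $L^\infty_{loc}([0,\infty);V)$ which is locally absolutely continuous in $H$. If $o=0$ and $\|a\|_1\le M$, then
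\begin{equation}\label{Vbound}
\|z(\tau)\|\le C_M\int_0^\tau e^{-(\tau-s)}\|a(s)\|\,ds .
\end{equation}
\end{Assumption}

Polarizing $\la q(v),v\ra=0$, we get
\begin{equation}\label{mono}
\la q(v+w)-q(v),w\ra=-\la q(w),v\ra\le\kappa\|v\|\,|w|^2 .
\end{equation}
By Gronwall's lemma, the solution in (Hp 1-$z$) is therefore unique, and it depends continuously in $H$ and causally on $(o,a)$. If $V_1=V=H$ and $q$ is continuous with $\la q(v),v\ra=0$, then (Hp 1-$q$) is clear and (Hp 1-$z$) follows from the energy estimate. The Euler equations are treated in Section \ref{sec-euler}.

\begin{definition}
A \emph{climate} consists of a separable Hilbert space $K$, a point $x_0\in K$, a Lipschitz map $b:K\to K$, a map $\sigma\in C_b^2(K;L(H,K))$ (bounded together with its first two derivatives), and bounded Lipschitz functions $f,h:K\to\R$.
\end{definition}

The norm of $K$ is also written $|\cdot|$. Constants may depend on the weather, the climate, $\ell$ and $T$, but never on $\e$ or on partitions of $[0,T]$.

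\subsection{State equations}
A control is \emph{admissible} if it is progressively measurable in $V$ and $\int_0^T\|u_t\|dt<\infty$ almost surely. With $P=\e Q$, system \eqref{sys} reads
\begin{equation}\label{sysP}
\dot X=b(X)+\e^{-1}\sigma(X)P,\qquad dP=\e^{-1}\big(q(P)-P\big)dt+u\,dt+G\,dW .
\end{equation}
Let $O_t=\int_0^te^{-(t-s)/\e}G\,dW_s$. In the time $\tau=t/\e$, the difference $P-O$ solves the equation of (Hp 1-$z$). So \eqref{sysP} has a unique adapted solution, whose first component we call $X^{\e,u}$.

Let $\Xi(x):V\times V\to K$ be the symmetric bilinear map with
\[
\Xi(x)(v,v)=D\sigma(x)[\sigma(x)v]\,v+\sigma(x)q(v).
\]
It is of class $C^1_b$ in $x$. The reduced drift is the Lipschitz map
\[
\hat b(x)=b(x)+\frac12\sum_i\Xi(x)(Ge_i,Ge_i),
\]
which corresponds to $\hat q=\frac12\sum_iq(Ge_i)$. We denote the solution of \eqref{red} by $\hat X^u$.

\subsection{Cost functionals}
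\begin{Assumption}\label{ass-cost}
The function $\ell:V\to[0,\infty]$ is convex and lower semicontinuous, and $\ell(0)=0$.
\end{Assumption}

Assumptions \ref{ass-weather} and \ref{ass-cost} are in force throughout. Put $\Lambda(X)=\E[\int_0^Tf(X_t)dt+h(X_T)]$ and
\[
J^\e(u)=\Lambda(X^{\e,u})+\E\int_0^T\ell(u_t)\,dt,\qquad \hat J(u)=\Lambda(\hat X^u)+\E\int_0^T\ell(u_t)\,dt .
\]
Their infima over admissible controls are $\J^\e$ and $\hat\J$.

The quotient $\ell(\lambda v)/\lambda$ increases with $\lambda$. Its limit $N(v)$, the recession function, is convex, lower semicontinuous and positively homogeneous. Letting $t\downarrow0$ in $\ell((1-t)u+v)\le(1-t)\ell(u)+t\ell(v/t)$ gives
\begin{equation}\label{rec}
\ell(u+v)\le\ell(u)+N(v).
\end{equation}
Recall that $B=\{N\le1\}$. The next assumption is used only where it is mentioned.

\begin{Assumption}\label{ass-compact}
For every $\lambda<\infty$, the set $\{\ell\le\lambda\}$ is bounded in $V$ and compact in $H$.
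\end{Assumption}

\begin{example}
Suppose, as in \cite{FGPT}, that the force is $Gv$, and let it cost $|v|^p$ with $p\ge1$. Then $\ell(u)=\inf\{|v|^p:Gv=u\}$ satisfies Assumptions \ref{ass-cost} and \ref{ass-compact}, because $G$ is compact. If $p>1$ then $B=\{0\}$. If $p=1$ then $B$ is the image under $G$ of the unit ball of $H$.
\end{example}

\begin{lemma}\label{lem-rec}
Under Assumption \ref{ass-compact}, $B$ is convex, bounded in $V$ and compact in $H$, and $\|u\|\le C(1+\ell(u))$. For every $\delta>0$ there is $\lambda_\delta\ge1$ such that
\[
\dist_H\big(u/\ell(u),B\big)\le\delta\qquad\text{whenever }\lambda_\delta<\ell(u)<\infty .
\]
\end{lemma}
\begin{proof}
The convex sets $B_\lambda=\{v:\ell(\lambda v)\le\lambda\}$ are bounded in $V$ and compact in $H$. They decrease to $B$ as $\lambda\uparrow\infty$, so they eventually lie in the $\delta$-neighbourhood of $B$. If $1\le\ell(u)<\infty$, then $u/\ell(u)\in B_{\ell(u)}\subset B_1$.
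\end{proof}

\subsection{Formulation of the impulse control problem}
A \emph{pulse} is a function $a\in L^1(0,\infty;V)$. Its \emph{price} is $\cN(a)=\int_0^\infty N(a)\,d\tau$. Its \emph{response} $\sP a$ is the solution of \eqref{fast} starting from $0$. By the energy estimate and \eqref{Vbound},
\begin{equation}\label{resp}
|\sP a(\tau)|\le\int_0^\tau e^{-(\tau-s)}|a(s)|\,ds,\qquad |\sP a|_1\le|a|_1,\qquad \|\sP a\|_1\le C_M\quad\text{if }\|a\|_1\le M .
\end{equation}
Let $P=\sP a$ with $\|a\|_1\le M$, and let $P'$ solve \eqref{fast} on $[0,L)$, $L\le\infty$, with force $a'$ and any initial value. By \eqref{mono},
$\frac{d}{d\tau}|P-P'|\le(\kappa\|P\|-1)|P-P'|+|a-a'|$. Hence
\begin{equation}\label{stabP}
\int_0^L|P-P'|\,d\tau\le C_M\Big(|P'(0)|+\int_0^L|a-a'|\,d\tau\Big).
\end{equation}

For $x\in K$ and $p\in L^1(0,\infty;H)$, solve $\dot y=\sigma(y)p$ with $y(0)=x$, and define the jump $\sj(x,p)=y(\infty)-x$. Then $|\sj(x,p)|\le C|p|_1$. For $|p|_1,|p'|_1\le M$, Gronwall's lemma gives
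\begin{equation}\label{stabj}
|\sj(x,p)-\sj(x',p')|\le C_M\big(|p|_1\,|x-x'|+|p-p'|_1\big).
\end{equation}

\begin{definition}\label{def-strategy}
A \emph{strategy} $\fs$ consists of
\begin{enumerate}
\item an admissible control $\alpha$, uniformly bounded in $V$;
\item deterministic times $0<t_1<\dots<t_n=T$ and a number $L\in(0,\infty)$;
\item $\F_{t_k}$-measurable pulses $a_k$, $1\le k\le n$, with $\sum_k\|a_k\|_1\in L^\infty(\Omega)$.
\end{enumerate}
Set $p_k=\sP a_k$ for $k<n$ and $p_n=1_{[0,L]}\sP a_n$. The state $\bar X=\bar X^\fs$ solves
\begin{equation}\label{imp}
\bar X_t=x_0+\int_0^t\big(\hat b(\bar X)+\sigma(\bar X)\alpha\big)ds+\int_0^t\sigma(\bar X)G\,dW+\sum_{t_k\le t}\sj(\bar X_{t_k-},p_k).
\end{equation}
The cost and the value are
\[
\bar J(\fs)=\Lambda(\bar X^\fs)+\E\Big[\int_0^T\ell(\alpha_t)\,dt+\sum_k\cN(a_k)\Big],\qquad \bar\J=\inf_\fs\bar J(\fs).
\]
\end{definition}

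The zero pulse is free and has no effect, so on a fine grid the controller can decide from observation when to intervene. The last response is truncated because the weather need not be at rest at time $T$.

\section{Reduction of the controlled system}

\subsection{A stability estimate}
\begin{lemma}\label{lem-stab}
Consider \eqref{imp} with any progressive $H$-valued $\alpha$ and any $\F_{t_k}$-measurable $p_k\in L^1(0,\infty;H)$ such that $\int_0^T|\alpha|dt+\sum_k|p_k|_1\le M$. Then $\E\sup_t|\bar X_t|^4\le C_M$. Let $\theta\le T$ be a stopping time, and let $X'$ be an adapted c\`adl\`ag process which satisfies \eqref{imp} on $[0,\theta]$ with an additional term $\mathcal R_t$ on the right. Then
\[
\E\sup_{t\le\theta}|X'_t-\bar X_t|^2\le C_M\,\E\sup_{t\le\theta}|\mathcal R_t|^2 .
\]
In particular, if $\bar X'$ corresponds to other data $\alpha',p_k'$ with the same bound, then
\begin{equation}\label{stabL}
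|\Lambda(\bar X)-\Lambda(\bar X')|\le C_M\Big\|\int_0^T|\alpha-\alpha'|\,dt+\sum_k|p_k-p_k'|_1\Big\|_{L^2(\Omega)} .
\end{equation}
\end{lemma}
\begin{proof}
The moment bound holds because $\sigma$ is bounded and $\hat b$ is Lipschitz. Set
\[
d_t=\sup_{s\le t\wedge\theta}|X'_s-\bar X_s|,\qquad
\mu_t=\sup_{s\le t\wedge\theta}\Big|\mathcal R_s+\int_0^s\big(\sigma(X')-\sigma(\bar X)\big)G\,dW\Big| .
\]
By \eqref{stabj}, $d_t\le\mu_t+\int_{(0,t]}d_{s-}\,dA_s$, where $A_t=C_M(t+\int_0^t|\alpha|ds+\sum_{t_k\le t}|p_k|_1)$ is bounded. The pathwise Gronwall lemma gives $d_t\le e^{A_T}\mu_t$. By Doob's inequality,
\[
\E d_t^2\le C_M\Big(\E\sup_{s\le\theta}|\mathcal R_s|^2+\int_0^t\E d_s^2\,ds\Big),
\]
and a second application of Gronwall's lemma proves the estimate. Together with \eqref{stabj} it gives \eqref{stabL}.
\end{proof}

\subsection{Separating the noise from the large part of the control}
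We now take a control of the form $u=\alpha+w$, where $\alpha$ is bounded and $w$ is only integrable. Define $\Pi$ and $\pi=\pi^\e[w]$ by
\begin{equation}\label{defpi}
\e\dot\Pi=q(\Pi)-\Pi+\e w,\qquad\Pi_0=0,\qquad \pi=\e^{-1}\Pi .
\end{equation}
Thus $\tau\mapsto\Pi_{\e\tau}$ is the response to the pulse $\tau\mapsto\e w_{\e\tau}$, where $w$ is extended by zero. We show that the climate follows the reduced equation, but with $\pi$ in the place of $w$.

Let $(X,P)$ solve \eqref{sysP}. Define $Y$, $S$, $Z$ and a stopping time $\theta$ by
\[
\e\dot Y=q(O)-Y+\e\alpha,\quad Y_0=0,\qquad S=O+Y,\qquad Z=P-S,
\]
\[
\theta=T\wedge\inf\big\{t:\|O_t\|_{V_1}\ge\e^{2/5}\ \text{ or }\ |X_t-x_0|\ge\e^{-1/5}\big\}.
\]
Finally let $\tilde\pi=\e^{-1}Z1_{[0,\theta]}$.

\begin{proposition}\label{prop-red}
Let $\alpha,w$ be admissible, with $\|\alpha\|\le R$ and $\int_0^T|w|dt\le M$. There are $C$ and $\e_0>0$, depending only on $M$ and $R$, such that for $\e<\e_0$:
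\begin{enumerate}
\item $\int_0^T|\tilde\pi|dt\le\int_0^T|w|dt+C\e^{1/5}$ and $|\Lambda(X^{\e,\alpha+w})-\Lambda(\hat X^{\alpha+\tilde\pi})|\le C\e^{1/5}$;
\item if in addition $\int_0^T\|w\|dt\le M$, then $|\Lambda(X^{\e,\alpha+w})-\Lambda(\hat X^{\alpha+\pi})|\le C\e^{1/5}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the weather.} Put $F=q(S)-q(O)=q(Y,S+O)$. On $[0,\theta]$, (Hp 1-$q$) gives
\begin{equation}\label{sizes}
\|Y\|\le C\e^{4/5},\qquad\|S\|\le C\e^{2/5},\qquad|F|\le C\e^{6/5}.
\end{equation}
The process $Z$ solves
\begin{equation}\label{eqZ}
\e\dot Z=q(S+Z)-q(S)+F-Z+\e w,\qquad Z_0=0 .
\end{equation}
By \eqref{mono},
\begin{equation}\label{enZ}
\e\frac d{dt}|Z|\le-(1-C\e^{2/5})|Z|+C\e^{6/5}+\e|w|\qquad\text{on }[0,\theta].
\end{equation}
Integrating gives the first inequality in (1).

\emph{Step 2: the climate.} We omit the argument $X$ of the coefficients. We have $\dot X-\e^{-1}\sigma O=b+\e^{-1}\sigma(Y+Z)$. So Step 1 and the definition of $\theta$ give
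\begin{equation}\label{speed}
\int_0^\theta|\dot X-\e^{-1}\sigma O|\,dt\le C\e^{-1/5},\qquad\int_0^\theta|\dot X|\,dt\le C\e^{-3/5}.
\end{equation}
The paths of $X$ are $C^1$, and $dS=\e^{-1}(q(O)-S)dt+\alpha\,dt+G\,dW$. It\^o's formula yields
\begin{align*}
d(X+\sigma S)&=\big[b+\sigma(\alpha+\e^{-1}Z)+\e^{-1}\Xi(O,O)\big]dt+\sigma G\,dW\\
&\qquad+\big(D\sigma[\dot X]Y+D\sigma[\dot X-\e^{-1}\sigma O]O\big)dt,\\
\tfrac12\,d\big(\Xi(O,O)\big)&=\big[\hat b-b-\e^{-1}\Xi(O,O)\big]dt+\tfrac12D\Xi[\dot X](O,O)\,dt+\Xi(O,G\,dW).
\end{align*}
Add the two identities. On $[0,\theta]$, the process $X$ satisfies \eqref{red} with control $\alpha+\tilde\pi$ and the remainder
\begin{align*}
\mathcal R_t={}&-\sigma S_t-\tfrac12\Xi(O_t,O_t)+\int_0^t\Xi(O,G\,dW)\\
&+\int_0^t\Big(D\sigma[\dot X]Y+D\sigma[\dot X-\e^{-1}\sigma O]O+\tfrac12D\Xi[\dot X](O,O)\Big)ds .
\end{align*}
By \eqref{sizes}, \eqref{speed} and Doob's inequality, $\E\sup_{t\le\theta}|\mathcal R_t|^2\le C\e^{2/5}$. Lemma \ref{lem-stab}, with no jumps, gives
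\begin{equation}\label{close}
\E\sup_{t\le\theta}|X_t-\hat X^{\alpha+\tilde\pi}_t|^2\le C\e^{2/5}.
\end{equation}

\emph{Step 3: the stopping time.} The process $\e^{-1/2}O_{\e\tau}$ is an Ornstein--Uhlenbeck process in $V_1$ whose law does not depend on $\e$. Its suprema over unit intervals have uniformly bounded moments of every order. A union bound and Markov's inequality with exponent $20$ give $\mathbb P(\sup_{t\le T}\|O_t\|_{V_1}\ge\e^{2/5})\le C\e$. Also $\E|X_\theta-x_0|^2\le C$, by \eqref{close} and Lemma \ref{lem-stab}. Hence $\mathbb P(\theta<T)\le C\e^{2/5}$. As $f$ and $h$ are bounded and Lipschitz, (1) follows.

\emph{Step 4: removing the noise from $Z$.} Let $\rho=Z-\Pi$. From \eqref{eqZ} and \eqref{defpi},
\[
\e\dot\rho=q(S+\Pi+\rho)-q(S+\Pi)+2q(S,\Pi)+F-\rho .
\]
For small $\e$, \eqref{mono} and \eqref{sizes} give on $[0,\theta]$
\[
\frac d{dt}|\rho|\le\Big(-\frac1{2\e}+\kappa\|\pi\|\Big)|\rho|+g,\qquad g=C\big(\e^{2/5}\|\pi\|+\e^{1/5}\big).
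\]
By \eqref{resp}, $\int_0^T\|\pi\|dt\le C$. In other words, a bounded amount of fuel amplifies perturbations only by a bounded factor. It follows that $|\rho_t|\le C\int_0^te^{-(t-s)/(2\e)}g_s\,ds$, and so
\[
\int_0^\theta|\tilde\pi-\pi|\,dt=\e^{-1}\int_0^\theta|\rho|\,dt\le C\e^{1/5}.
\]
We can therefore replace $\tilde\pi$ by $\pi$ in Step 2 without changing the size of the remainder. Then \eqref{close} holds with $\pi$, and (2) follows from Step 3.
\end{proof}

\subsection{Cutting a control into pulses}
Fix a partition $0=t_0<\dots<t_n=T$ and let $L_k=(t_k-t_{k-1})/\e$. For a function $g$ on $[0,T]$ put
\[
g^{(k)}(\tau)=\e\,g(t_{k-1}+\e\tau)\,1_{\{\tau\le L_k\}} .
\]
Let $\fs(\alpha,w)$ be the strategy with control $\alpha$, times $t_k$, pulses $w^{(k)}$ and $L=L_n$. By homogeneity of $N$,
\begin{equation}\label{price}
\sum_k\cN(w^{(k)})=\int_0^TN(w_t)\,dt .
\end{equation}

\begin{proposition}\label{prop-cut}
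Let $\alpha,w$ be admissible, with $\|\alpha\|\le R$ and $\int_0^T\|w\|dt\le M$. Let $\pi=\pi^\e[w]$ and $r_t=\int_0^te^{-(t-s)/\e}|w_s|\,ds$. If the mesh of the partition is at most $\eta\le1$, then
\[
\big|\Lambda(\hat X^{\alpha+\pi})-\Lambda(\bar X^{\fs(\alpha,w)})\big|\le C_{M,R}\Big(\eta^{1/4}+\Big(\E\sum_{k=1}^{n-1}r_{t_k}\Big)^{1/2}\Big).
\]
\end{proposition}
\begin{proof}
Let $p_k$ be the responses of $\fs(\alpha,w)$, as in Definition \ref{def-strategy}, and let $D=\sum_k|\pi^{(k)}-p_k|_1$. By \eqref{resp}, $D\le2M$. On $[0,L_k]$, both $\pi^{(k)}$ and $p_k$ solve \eqref{fast} with force $w^{(k)}$. Their initial values are $\Pi_{t_{k-1}}$ and $0$, and $|\Pi_{t_{k-1}}|\le r_{t_{k-1}}$. For $k<n$, \eqref{resp} also gives $\int_{L_k}^\infty|p_k|d\tau\le r_{t_k}$. By \eqref{stabP}, $D\le C\sum_{k<n}r_{t_k}$. Hence
\begin{equation}\label{D}
\E D^2\le C\,\E\sum_{k<n}r_{t_k}.
\end{equation}

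Write $\hat X=\hat X^{\alpha+\pi}$ and
\[
m_t=\int_0^t\big(\hat b(\hat X)+\sigma(\hat X)\alpha\big)ds+\int_0^t\sigma(\hat X)G\,dW,\qquad
\omega=\max_k\sup_{t\in[t_{k-1},t_k]}|m_t-m_{t_{k-1}}| .
\]
By Lemma \ref{lem-stab} and the Burkholder--Davis--Gundy inequality, $\E\omega^4\le C\sum_k(t_k-t_{k-1})^2\le C\eta$. Now postpone the action of $\pi$ to the end of each cell:
\[
X'_t=x_0+m_t+\sum_{k\ge1:\ t_k\le t}\ \int_{t_{k-1}}^{t_k}\sigma(\hat X)\pi\,ds .
\]
Then $X'_{t_k}=\hat X_{t_k}$ for all $k$, and $|X'-\hat X|\le C|\pi^{(k)}|_1$ on $[t_{k-1},t_k)$. Since $\sum_k|\pi^{(k)}|_1\le M$,
\begin{equation}\label{post}
\int_0^T|X'-\hat X|^2dt\le C\eta .
\end{equation}
Let $y$ solve $\dot y=\sigma(y)\pi$ on $[t_{k-1},t_k]$ with $y(t_{k-1})=X'_{t_k-}$. Then
\[
\hat X_t-y(t)=m_t-m_{t_k}+\int_{t_{k-1}}^t\big(\sigma(\hat X)-\sigma(y)\big)\pi\,ds,
\]
so $|\hat X-y|\le C\omega$ on this cell. The increment of $y$ over the cell is $\sj(X'_{t_k-},\pi^{(k)})$. With \eqref{stabj} we obtain
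\[
\Big|\int_{t_{k-1}}^{t_k}\sigma(\hat X)\pi\,ds-\sj(X'_{t_k-},p_k)\Big|\le C\big(\omega\,|\pi^{(k)}|_1+|\pi^{(k)}-p_k|_1\big).
\]
Sum over $k$, and use \eqref{post} to replace $\hat X$ by $X'$ in $m$. It follows that $X'$ satisfies \eqref{imp} with a remainder such that $\E\sup_t|\mathcal R_t|^2\le C(\eta+\E\omega^2+\E D^2)$. The claim follows from Lemma \ref{lem-stab}, \eqref{D}, \eqref{post} and $X'_T=\hat X_T$.
\end{proof}

\section{The limit of the optimal costs}

\subsection{Convergence to the impulse problem}
The upper bound does not need Assumption \ref{ass-compact}. This will matter for the Euler equations.

\begin{proposition}\label{prop-upper}
For every $\delta>0$ there are admissible controls $\alpha$ and $w^\e$, with $\|\alpha\|$ and $\int_0^T\|w^\e\|dt$ bounded by a constant independent of $\e$, such that
\begin{equation}\label{recovery}
\limsup_{\e\to0}\Big(\Lambda\big(\hat X^{\alpha+\pi^\e[w^\e]}\big)+\E\int_0^T\big(\ell(\alpha)+N(w^\e)\big)dt\Big)\le\bar\J+\delta .
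\end{equation}
Moreover $\limsup_{\e\to0}\J^\e\le\bar\J\le\hat\J$.
\end{proposition}
\begin{proof}
Take a strategy with $\bar J(\fs)<\bar\J+\delta$. We may assume that $a_n$ vanishes after $L$, since this leaves $p_n$ unchanged. Replace each $a_k$ by $1_{[0,L']}\E[a_k\mid\F_{t_k-\eta_0}]$, where $L'\ge L$ and the conditional expectation is taken in $L^1(0,\infty;V)$. The functional $\cN$ is convex and lower semicontinuous, so by Jensen's inequality the expected price does not increase. The Brownian filtration is left-continuous. Hence, as $\eta_0\to0$ and $L'\to\infty$, the new pulses stay bounded and converge to the old ones in $L^2(\Omega;L^1(0,\infty;V))$. By \eqref{stabP} and \eqref{stabL}, we may thus assume that each $a_k$ is supported in $[0,L']$ and is $\F_{t_k-\eta_0}$-measurable, for some $\eta_0>0$.

Put $s_k=t_k-\sqrt\e$ for $k<n$ and $s_n=T-\e L$. For small $\e$, the control
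\[
w^\e_t=\sum_k\e^{-1}a_k\big((t-s_k)/\e\big)\,1_{[s_k,t_k]}(t)
\]
is admissible. Choose a partition with mesh at most $\sqrt\e$ and at most $C/\sqrt\e$ points, which has every $[s_k,t_k]$ as a cell. Then $\fs(\alpha,w^\e)$ is $\fs$ with some zero pulses inserted. At each partition point other than $T$ we have $r_t\le C\exp(L'-\e^{-1/2})$. So Proposition \ref{prop-cut} and \eqref{price} give \eqref{recovery}. By Proposition \ref{prop-red}(2) and \eqref{rec}, it follows that $\limsup_\e J^\e(\alpha+w^\e)\le\bar\J+\delta$.

It remains to show $\bar\J\le\hat\J$. Given an admissible $u$, switch it off when $\int_0^t\|u\|ds$ reaches $M$, and then set it to zero where $\|u\|>R$. The control cost does not increase. Letting first $R\to\infty$, with \eqref{stabL}, and then $M\to\infty$, we see that the state cost converges to $\Lambda(\hat X^u)$. A bounded control is a strategy with zero pulses, so $\bar\J\le\hat J(u)$.
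\end{proof}

\begin{remark}\label{rem-stop}
Let $c_0=T\sup|f|+\sup|h|$ and suppose that $J^\e(u)\le\J^\e+1$. Comparison with the zero control gives $\E\int_0^T\ell(u)dt\le2c_0+1$. Switch $u$ off when $\int_0^t\ell(u)ds$ reaches $M$. This alters the trajectory with probability at most $(2c_0+1)/M$, so the cost grows by at most $C/M$. Therefore, for all $\e\le1$ and $M$, there is a control $u$ with
\begin{equation}\label{nearopt}
\int_0^T\ell(u)\,dt\le M,\qquad J^\e(u)\le\J^\e+\e+C/M .
\end{equation}
\end{remark}

\begin{theorem}\label{thm-limit}
Under Assumptions \ref{ass-weather}, \ref{ass-cost} and \ref{ass-compact}, for every climate,
\[
\lim_{\e\to0}\J^\e=\bar\J .
\]
\end{theorem}
\begin{proof}
By Proposition \ref{prop-upper}, only the lower bound is needed. Fix $M$ and $\delta>0$, and take $u$ as in \eqref{nearopt}. We may assume that $\ell(u)$ is finite everywhere. Split $u=\alpha+w$ with $\alpha=u1_{\{\ell(u)\le\lambda_\delta\}}$, so that $\ell(u)=\ell(\alpha)+\ell(w)$. Let
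\[
w'=\ell(w)\operatorname{proj}_B\big(w/\ell(w)\big),
\]
where $\operatorname{proj}_B$ is the nearest point projection in $H$, and $w'=0$ where $w=0$. By Lemma \ref{lem-rec},
\[
N(w')\le\ell(w),\qquad\int_0^T|w-w'|\,dt\le\delta M,\qquad\int_0^T\big(\|\alpha\|+\|w\|+\|w'\|\big)dt\le C_M,
\]
and $\|\alpha\|\le R$ for some $R$ depending only on $\delta$.

Next we choose a partition at whose points the weather is almost at rest. Let $\eta=\sqrt\e$, and let $r$ be as in Proposition \ref{prop-cut}. Then
\[
\frac1\eta\int_0^\eta\E\sum_{t\in(s+\eta\mathbb Z)\cap(0,T)}r_t\ ds=\frac1\eta\,\E\int_0^Tr_t\,dt\le\frac{C_M\e}{\eta}=C_M\sqrt\e .
\]
So there is a deterministic partition of mesh at most $\eta$ with $\E\sum_{k<n}r_{t_k}\le C_M\sqrt\e$. For this partition and small $\e$, Propositions \ref{prop-red} and \ref{prop-cut} give
\[
\big|\Lambda(X^{\e,u})-\Lambda(\bar X^{\fs(\alpha,w)})\big|\le C_{M,R}\,\e^{1/8}.
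\]
By \eqref{stabP} and \eqref{stabL},
\[
\big|\Lambda(\bar X^{\fs(\alpha,w)})-\Lambda(\bar X^{\fs(\alpha,w')})\big|\le C_M\,\delta,
\]
and this constant does not depend on $R$. Using \eqref{price} and \eqref{nearopt}, we conclude that
\[
\bar\J\le\bar J\big(\fs(\alpha,w')\big)\le\J^\e+\e+C/M+C_M\delta+C_{M,R}\,\e^{1/8}.
\]
Let $\e\to0$, then $\delta\to0$, then $M\to\infty$.
\end{proof}

\subsection{When the reduced problem is the limit}
A vector $\xi\in H$ is an \emph{outer normal} to $B$ at $v\in B$ if $\la\xi,v'-v\ra\le0$ for all $v'\in B$. Consider the condition
\begin{equation}\tag{N}\label{N}
\la\xi,q(v)\ra\le0\quad\text{for every $v\in B$ and every outer normal $\xi$ to $B$ at $v$.}
\end{equation}
This is Nagumo's tangency condition. If $V=H$, it is equivalent to the forward invariance of $B$ under $\dot v=q(v)$, see \cite{Br}. By scaling, it then says that $N$ does not increase along the undamped, unforced weather. We do not use this equivalence.

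\begin{theorem}\label{thm-criterion}
Let Assumptions \ref{ass-weather}, \ref{ass-cost} and \ref{ass-compact} hold.
\begin{enumerate}
\item If \eqref{N} holds, then $\J^\e\to\hat\J$ for every climate. This is the case if $q=0$, or if $\ell$ is superlinear, meaning that $N(v)=\infty$ for all $v\neq0$.
\item If \eqref{N} fails, there are climates with $K=\R$, $b=0$, $f=0$ and constant $\sigma$ for which $\hat\J-\lim_\e\J^\e$ is arbitrarily large.
\end{enumerate}
\end{theorem}

The two parts rest on the following two lemmas. The first adapts the usual distance function proof of Nagumo's theorem.

\begin{lemma}\label{lem-nogain}
Under Assumption \ref{ass-compact} and \eqref{N}, every pulse satisfies $\cN(\sP a)\le\cN(a)$.
\end{lemma}
\begin{proof}
Assume $\cN(a)<\infty$. Let $P=\sP a$ and
\[
r(\tau)=\int_0^\tau e^{-(\tau-s)}N(a(s))\,ds,\qquad d(\tau)=\min_{v\in B}|P(\tau)-r(\tau)v| .
\]
Since $B$ is bounded, $N$ vanishes only at $0$. Hence $a\in N(a)B$ almost everywhere. If $r(\tau)=0$, then $a$, $P$ and $d$ vanish on $[0,\tau]$.

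The function $d$ is locally absolutely continuous. Fix $\tau$ with $r(\tau)>0$ at which $d^2$ is differentiable, $a\in N(a)B$, and the equations for $P$ and $r$ hold. Let $v$ attain the minimum at $\tau$. Then $\xi=P-rv$ is an outer normal to $B$ at $v$. The function $|P(\cdot)-r(\cdot)v|^2-d^2$ is nonnegative and vanishes at $\tau$, so
\begin{align*}
\tfrac12(d^2)'=\la\xi,\dot P-\dot rv\ra
&=\la\xi,q(rv+\xi)-q(rv)\ra+r^2\la\xi,q(v)\ra-|\xi|^2+\la\xi,a-N(a)v\ra\\
&\le\kappa r\|v\|\,d^2 .
\end{align*}
Here we used \eqref{mono}, \eqref{N}, and the normality of $\xi$ for the last term. Since $B$ is bounded in $V$, Gronwall's lemma gives $d\equiv0$. Thus $N(P)\le r$, and $\int_0^\infty r\,d\tau=\cN(a)$.
\end{proof}

The second lemma does not need Assumption \ref{ass-compact}.

\begin{lemma}\label{lem-gain}
Let $v\in B$ and $\xi\in H$ satisfy $\la\xi,q(v)\ra>0$ and $\gamma:=\la\xi,v\ra\ge0$. Suppose that
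\begin{equation}\label{dual}
\sup_{u\in V}\big(\la\xi,u\ra-\gamma'\ell(u)\big)<\infty\qquad\text{for every }\gamma'>\gamma .
\end{equation}
Then $\hat\J-\bar\J$ is arbitrarily large for suitable climates with $K=\R$, $b=0$, $f=0$ and constant $\sigma$.
\end{lemma}
\begin{proof}
For $0<\lambda\le1$ let $a_\lambda=\lambda v1_{[0,1]}$, so that $\cN(a_\lambda)\le\lambda$. Let $P_\lambda=\sP a_\lambda$ and $\phi(\tau)=\int_0^{\tau\wedge1}e^{-(\tau-s)}ds$. By \eqref{Vbound}, $\|P_\lambda\|\le C\lambda\phi$, and so $|q(P_\lambda/\lambda)|\le C\phi^2$. Duhamel's formula then shows that $P_\lambda(\tau)/\lambda\to\phi(\tau)v$ in $H$ as $\lambda\to0$.

For $\xi'\in V$, the quadratic form $\la\xi',q(\cdot)\ra$ is continuous for the norm of $H$, by (Hp 1-$q$). Since $V$ is dense in $H$, it follows that $q(P_\lambda(\tau)/\lambda)\to\phi(\tau)^2q(v)$ weakly in $H$. Integrate \eqref{fast} over $(0,\infty)$ and use dominated convergence. The vector $y_\lambda=\int_0^\infty P_\lambda d\tau$ satisfies
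\[
\la\xi,y_\lambda\ra=\lambda\gamma+\lambda^2\la\xi,q(v)\ra\int_0^\infty\phi^2d\tau+o(\lambda^2).
\]
We can therefore fix $\lambda$ and $\gamma'$ with $\gamma<\gamma'<\la\xi,y_\lambda\ra/\lambda$. Put $\sigma u=\la\xi,u\ra/\gamma'$. The pulse $a_\lambda$ produces the jump $g=\sigma y_\lambda>\lambda$. On the other hand, by \eqref{dual}, $\sigma u\le\ell(u)+c$ for all $u$ and some $c\ge0$.

Take $x_0=0$, $n\in\mathbb N$ and $h(x)=-\min(x^+,ng)$. Let $\chi=\sigma(T\hat q+GW_T)$. For every control, $\hat X^u_T\le\chi+cT+\int_0^T\ell(u)dt$. Hence $\hat\J\ge-\E|\chi|-cT$. The strategy which applies $a_\lambda$ at $n$ times before $T$, and does nothing else, ends at $\chi+ng$. Hence $\bar\J\le\E|\chi|-n(g-\lambda)$. Now let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-criterion}]
(1) Take $\alpha$ and $w^\e$ from Proposition \ref{prop-upper}, and let $\pi^\e=\pi^\e[w^\e]$. By Lemma \ref{lem-nogain} and homogeneity, $\int_0^TN(\pi^\e)dt\le\int_0^TN(w^\e)dt$. By \eqref{rec} and \eqref{recovery},
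\[
\hat\J\le\limsup_{\e\to0}\hat J(\alpha+\pi^\e)\le\bar\J+\delta .
\]
Thus $\hat\J=\bar\J$, and Theorem \ref{thm-limit} applies. If $\ell$ is superlinear then $B=\{0\}$, and \eqref{N} holds because $q(0)=0$.

(2) Let $v$ and $\xi$ violate \eqref{N}. Then $\gamma=\la\xi,v\ra=\max_B\la\xi,\cdot\ra\ge0$. Given $\gamma'>\gamma$, apply Lemma \ref{lem-rec} with $\delta=(\gamma'-\gamma)/|\xi|$. It gives $\la\xi,u\ra\le\gamma'\ell(u)$ whenever $\ell(u)>\lambda_\delta$. The remaining $u$ form a bounded set, so \eqref{dual} holds. Lemma \ref{lem-gain} and Theorem \ref{thm-limit} finish the proof.
\end{proof}

When there is a gap, the other conclusion of \cite{FGPT}, the convergence of the controls, fails as well.

\begin{corollary}\label{cor-conc}
Suppose that $\bar\J<\hat\J$, that $\e_j\to0$, and that $J^{\e_j}(u^j)-\J^{\e_j}\to0$. Then $(\|u^j\|)_j$ is not uniformly integrable on $\Omega\times[0,T]$.
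\end{corollary}
\begin{proof}
Suppose it is. Switch $u^j$ off when $\int_0^t\|u^j\|ds$ reaches $M$. This raises the cost by at most $C/M$. Split the resulting control as $\alpha^j+w^j$, where $\alpha^j$ is the part with norm at most $R$. By Proposition \ref{prop-red}(2), \eqref{resp} and \eqref{stabL},
\[
\hat\J\le\hat J(\alpha^j)\le J^{\e_j}(u^j)+\frac CM+C_{M,R}\,\e_j^{1/5}+C_M\Big(\E\int_0^T|w^j|\,dt\Big)^{1/2}.
\]
The last term tends to zero as $R\to\infty$, uniformly in $j$. Let $j$, $R$ and $M$ tend to infinity in this order. With Proposition \ref{prop-upper} we get $\hat\J\le\bar\J$, a contradiction.
\end{proof}

\section{Examples and an open case}

\subsection{Two-dimensional Euler weather}\label{sec-euler}
Let $H^s$ be the Sobolev space of mean-zero, divergence-free fields on $(\R/2\pi\mathbb Z)^2$, with norm $\|v\|_{H^s}=\|(-\Delta)^{s/2}v\|_{L^2}$. For $m>2$ take $H=H^0$, $V=H^m$ and $V_1=H^{m+1}$. Let $q(v)$ be the Leray projection of $-v\cdot\nabla v$, so that $\curl q(v)=-v\cdot\nabla\curl v$. Let $G$ be Hilbert--Schmidt from $H$ to every Sobolev space; it may be degenerate. We call this the \emph{Euler weather}.

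\begin{lemma}
The Euler weather satisfies Assumption \ref{ass-weather}.
\end{lemma}
\begin{proof}
The spaces $H^{m-1}$ and $H^m$ are algebras, and $\la q(w),v\ra=\int(w\cdot\nabla v)\cdot w$. This gives (Hp 1-$q$).

For (Hp 1-$z$) we use two classical facts; see \cite{KP,BKM} and \cite[Chapter 7]{BCD}. First, a local solution in $H^m$ exists, it continues as long as its norm stays bounded, and the Kato--Ponce commutator estimate gives
\begin{equation}\label{KP}
\frac d{d\tau}\|z\|\le\big(-1+C\|\nabla z\|_{L^\infty}+C\|o\|_{V_1}\big)\|z\|+C\|o\|_{V_1}^2+\|a\| .
\end{equation}
Second, if $r>0$ and $\|\curl z\|_{L^\infty}\le r$, then
\begin{equation}\label{log}
\|\nabla z\|_{L^\infty}\le Cr\log\big(e+\|z\|/r\big).
\end{equation}
The vorticity $\zeta=\curl z$ solves
\[
\partial_\tau\zeta+(z+o)\cdot\nabla\zeta=-\zeta-(z+o)\cdot\nabla\curl o+\curl a .
\]
Since $\|z\|_{L^\infty}\le C\|\zeta\|_{L^\infty}$, the maximum principle bounds $\zeta$ on finite time intervals. Then \eqref{KP} and \eqref{log} give global existence.

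Now let $o=0$ and $\|a\|_1\le M$. For $0<\delta\le1$ put $r(\tau)=\delta e^{-\tau}+\int_0^\tau e^{-(\tau-s)}\|a\|ds$ and $\mu=\|z\|/r$. The maximum principle gives $\|\zeta\|_{L^\infty}\le Cr$. By \eqref{KP} and \eqref{log},
\[
\dot\mu\le Cr\mu\log(e+\mu)+(1-\mu)\|a\|/r .
\]
Thus $\frac d{d\tau}\log\log(e+\mu)\le Cr$ wherever $\mu\ge1$. As $\mu(0)=0$ and $\int_0^\infty r\,d\tau\le1+M$, we get $\mu\le C_M$. Letting $\delta\to0$ proves \eqref{Vbound}.
\end{proof}

\begin{theorem}\label{thm-euler}
Let $s\in\R$ and $\ell(u)=\|u\|_{H^s}$. Consider the Euler weather, with $m=s$ if $s>2$ and $m=3$ otherwise.
\begin{enumerate}
\item If $s\in\{0,1\}$, then $\J^\e\to\hat\J$ for every climate.
\item If $s\notin\{0,1\}$, then $\limsup_\e\J^\e<\hat\J$ for some climate with $K=\R$.
\item If $s>2$, then $\J^\e\to\bar\J$ for every climate.
\item If $s<0$, $K=\R^d$, and $\sigma$ is constant and surjective, then $\J^\e\to T\inf f+\inf h$.
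\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Proposition \ref{prop-upper}, only the lower bound is needed. Take $u$ as in \eqref{nearopt}, and apply Proposition \ref{prop-red}(1) with $\alpha=0$ and $w=u$. This is allowed because $|u|\le\ell(u)$. We claim that
\begin{equation}\label{claim}
\int_0^T\|\tilde\pi\|_{H^s}\,dt\le\int_0^T\|u\|_{H^s}\,dt+C_M\e^{1/5}.
\end{equation}
For $s=0$ this is part of that proposition. For $s=1$, recall that $\|Z\|_{H^1}=\|\curl Z\|_{L^2}$, and note that
\[
\curl\big(q(S+Z)-q(S)\big)=-(S+Z)\cdot\nabla\curl Z-Z\cdot\nabla\curl S .
\]
The first term is orthogonal to $\curl Z$. The $L^2$ norm of the second is at most
\[
\|Z\|_{L^4}\|\nabla\curl S\|_{L^4}\le C\|S\|_{H^3}\|Z\|_{H^1}.
\]
Moreover $\|F\|_{H^1}\le C\|Y\|_{H^3}\|S+O\|_{H^3}\le C\e^{6/5}$ on $[0,\theta]$. So \eqref{enZ} holds with the $H^1$ norm in place of $|\cdot|$, and \eqref{claim} follows by integration. Therefore
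\[
\hat\J\le\hat J(\tilde\pi)\le\J^\e+\e+C/M+C_M\e^{1/5}.
\]
Let $\e\to0$ and then $M\to\infty$.

(2) We use Fj{\o}rtoft's computation on a triad \cite{Fj}. Let
\[
\psi_1=\cos x_1,\qquad\psi_2=\cos(x_1+x_2),\qquad\psi_3=\cos(2x_1+x_2).
\]
These are eigenfunctions of $-\Delta$ with eigenvalues $1,2,5$. Put $\psi=\psi_1+\psi_2+\psi_3$ and $v_0=\nabla^\perp\psi$, where $\nabla^\perp=(-\partial_2,\partial_1)$. The trilinear form $\int g_1\nabla^\perp g_2\cdot\nabla g_3$ is alternating, and its value at $(\psi_1,\psi_2,\psi_3)$ is $-\pi^2$. Hence
\[
\la(-\Delta)^sv_0,q(v_0)\ra=\int(-\Delta)^s\psi\ \nabla^\perp\psi\cdot\nabla\Delta\psi=\pi^2\big(3-4\cdot2^s+5^s\big).
\]
We have $2=\frac34\cdot1+\frac14\cdot5$, and $t\mapsto t^s$ is strictly convex or strictly concave. So this number is not zero. Choose $v=\pm v_0/\|v_0\|_{H^s}$ and $\xi=(-\Delta)^sv$, with the sign that makes $\la\xi,q(v)\ra$ positive. Then $\la\xi,v\ra=1$ and $\la\xi,u\ra\le\ell(u)$ for all $u$. Lemma \ref{lem-gain} and Proposition \ref{prop-upper} give (2).

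(3) Assumption \ref{ass-compact} holds by Rellich's theorem, so Theorem \ref{thm-limit} applies.

(4) We first produce a shear flow at an arbitrarily small price. The construction is one step of convex integration \cite{DS}, with a transported phase as in \cite{Is}. Fix $k\in\mathbb Z^2\setminus\{0\}$, $y_0\in\R$ and $\phi\in C_c^\infty(0,1)$. Write $y=k\cdot x+y_0$ and $\Phi(\tau)=\int_0^\tau\phi$, and set
\[
U=\phi(\tau)\cos y\ k^\perp,\qquad \Theta=k^\perp\cdot x+n\,k\cdot x-|k|^2\Phi(\tau)\cos y .
\]
Then $U\cdot\nabla U=0$ and $(\partial_\tau+U\cdot\nabla)\Theta=0$. Also $\nabla^\perp\Theta=\beta k^\perp-k$, where $\beta=n+|k|^2\Phi\sin y$. Fix an integer $n$ so large that $\beta\ge1$. Take $c>\sup|\phi'+\phi|$, and take $\chi\in C_c^\infty(0,1)$ equal to $1$ on the support of $\phi$. For $\lambda\in\mathbb N$ define
\[
A=\chi(\tau)\Big(\frac{2\,(c+(\phi'+\phi)\sin y)}{|k|^2\beta}\Big)^{1/2},\qquad w_\lambda=\lambda^{-1}\nabla^\perp\big(A\sin\lambda\Theta\big).
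\]
The smooth field $P_\lambda=U+w_\lambda$ vanishes for $\tau\notin(0,1)$. It is the response to the pulse $a_\lambda=\partial_\tau P_\lambda+P_\lambda-q(P_\lambda)$, which is the Leray projection of
\[
(\phi'+\phi)\cos y\ k^\perp+w_\lambda\cdot\nabla w_\lambda+\big[(\partial_\tau+U\cdot\nabla)w_\lambda+w_\lambda\cdot\nabla U+w_\lambda\big].
\]
Because $\Theta$ is transported by $U$, the bracket is a fixed smooth field times $\cos\lambda\Theta$, plus $O(1/\lambda)$. Since $\nabla\Theta\ne0$, it tends weakly to zero in $L^2$ for each $\tau$. The term $w_\lambda\cdot\nabla w_\lambda=\operatorname{div}(w_\lambda\otimes w_\lambda)$ is uniformly bounded, because $w_\lambda\cdot\nabla\Theta=O(1/\lambda)$. Its weak limit is
\[
\operatorname{div}\big(\tfrac12A^2\,\nabla^\perp\Theta\otimes\nabla^\perp\Theta\big)
=\tfrac12|k|^2\big(\nabla(A^2)-\partial_y(A^2\beta)\,k^\perp\big)
=\tfrac12|k|^2\nabla(A^2)-(\phi'+\phi)\cos y\ k^\perp .
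\]
Thus $a_\lambda(\tau)$ is uniformly bounded in $H$ and tends weakly to zero. The embedding $H\subset H^s$ is compact, so $\cN(a_\lambda)\to0$. Meanwhile the jump $\sigma\int P_\lambda d\tau$ converges to $\sigma\int U\,d\tau$.

The fields $\int U\,d\tau$ span a dense subspace of $H$, which $\sigma$ maps onto $\R^d$. Each of these pulses leaves the weather at rest, so pulses can be concatenated, and their jumps and prices add up. Hence, for every $\delta>0$, every vector of $\R^d$ is within $\delta$ of the jump of a pulse which has price at most $\delta$ and a compactly supported response.

Fix $x_*,x_{**}\in\R^d$, a grid and a large ball, and take $\alpha=0$. At each grid time before $T$, if the state is in the ball, choose from a finite list a pulse of price at most $\delta$ that brings it within $2\delta$ of $x_*$. Otherwise do nothing. At time $T$ do the same with $x_{**}$, taking $L$ larger than the duration of all responses in the list. Let the ball exhaust $\R^d$, then let $\delta\to0$, and then let the mesh tend to zero. We obtain $\bar\J\le Tf(x_*)+h(x_{**})$. Since $\J^\e\ge T\inf f+\inf h$, Proposition \ref{prop-upper} gives (4).
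\end{proof}

\begin{remark}
For $0<s\le2$ with $s\ne1$, we have proved that the reduced problem is wrong for some climates, and that $\limsup_\e\J^\e\le\bar\J$ for all of them. We have not proved that $\J^\e$ converges in this range. There the fuel does not control the Lipschitz norm of the weather, which Step 4 of Proposition \ref{prop-red} requires.
\end{remark}

\subsection{Finitely many forced modes}
Let $\mathcal K=-\mathcal K$ be a finite nonempty subset of $\mathbb Z^2\setminus\{0\}$. Let $E$ be the span of the fields $\nabla^\perp\cos(k\cdot x)$ and $\nabla^\perp\sin(k\cdot x)$, $k\in\mathcal K$. The geometric alternative below is the one that describes Euler solutions with finitely many Fourier modes \cite{EHS}.

\begin{theorem}\label{thm-modes}
Consider the Euler weather. Let $\ell$ be any norm on $E$, and $+\infty$ outside $E$. Then $\J^\e\to\bar\J$ for every climate. The limit equals $\hat\J$ for every climate if and only if $\mathcal K$ lies on a line through the origin or on a circle centred at the origin.
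\end{theorem}
\begin{proof}
Assumption \ref{ass-compact} holds, so by Theorems \ref{thm-limit} and \ref{thm-criterion} it is enough to decide when \eqref{N} holds. For a line or a circle, $q$ vanishes on $E$, and \eqref{N} is clear.

Conversely, assume \eqref{N}. Every $\xi\in E^\perp$ is an outer normal at every point of $B$, so $q(E)\subset E$. For $k,l\in\mathcal K$ and $v=\nabla^\perp(\cos(k\cdot x)+\cos(l\cdot x))$ we have
\[
\curl q(v)=(|l|^2-|k|^2)(k^\perp\cdot l)\sin(k\cdot x)\sin(l\cdot x).
\]
So if $k$ and $l$ are not collinear and have different lengths, both $k+l$ and $k-l$ belong to $\mathcal K$. One of these is longer than $k$, which is impossible if $k$ has maximal length in $\mathcal K$. Hence every vector of maximal length is collinear with every shorter vector. Either there is no shorter vector, or $\mathcal K$ lies on a line.
\end{proof}

\subsection{The price of a jump in the three-mode model}
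We return to Section \ref{sec-triad-intro}. Here $V_1=V=H=\R^3$ and $\hat q=0$. The cost is $\ell(u)=N(u)=|u|$ if $u_3=0$, and $+\infty$ otherwise. Theorem \ref{thm-limit} applies, and a pulse with response $P$ produces the jump $\int_0^\infty P_3\,d\tau$.

\begin{proposition}
For the model \eqref{triad}, the infimum of the prices of the pulses producing a jump $y\in\R$ is $\arcosh(e^{|y|})$. Truncating the response does not lower this infimum.
\end{proposition}
\begin{proof}
Let $\cN(a)<\infty$, so that $a_3=0$, and let $P=\sP a$. For $\delta>0$ put $r(\tau)=\delta e^{-\tau}+\int_0^\tau e^{-(\tau-s)}|a|\,ds$. By \eqref{resp}, $|P|<r$. The ratio $\mu=|P_3|/r$ starts from $0$ and satisfies
\[
\dot\mu\le\frac{P_1^2+P_2^2}{r}-\frac{\mu|a|}{r}\le r(1-\mu^2).
\]
Hence $\mu(\tau)\le\tanh\int_0^\tau r$, and
\[
\int_0^\infty|P_3|\,d\tau=\int_0^\infty\mu r\,d\tau\le\log\cosh\big(\cN(a)+\delta\big).
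\]
Letting $\delta\to0$ gives the lower bound, for complete and for truncated responses.

For the upper bound let $c>0$ and $\vartheta(\tau)=c(1-e^{-\tau})$. The unforced solutions of \eqref{fast} starting from $ce_1$ and $ce_2$ are
\[
ce^{-\tau}(\sech\vartheta,\,0,\,\tanh\vartheta)\qquad\text{and}\qquad ce^{-\tau}(0,\,\sech\vartheta,\,-\tanh\vartheta).
\]
Their third components have integrals $\pm\log\cosh c$. For $i=1,2$, the pulse $jce_i1_{[0,1/j]}$ has price $c$, and its response at time $1/j$ tends to $ce_i$ as $j\to\infty$. By the Gronwall argument behind \eqref{stabP}, its jump tends to $\pm\log\cosh c$. So for $c>\arcosh(e^{|y|})$, some pulse of price $c$ overshoots $y$. By continuity, a multiple of this pulse by a factor in $[0,1]$ produces exactly the jump $y$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and A. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005).

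\bibitem{AFP} S. Assing, F. Flandoli and U. Pappalettera, \emph{Stochastic model reduction: convergence and applications to climate equations}, arXiv:2010.05216.

\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.

\bibitem{BKM} J. T. Beale, T. Kato and A. Majda, \emph{Remarks on the breakdown of smooth solutions for the 3-D Euler equations}, Comm. Math. Phys. 94 (1984).

\bibitem{BR} A. Bressan and F. Rampazzo, \emph{On differential systems with vector-valued impulsive controls}, Boll. Un. Mat. Ital. B (7) 2 (1988).

\bibitem{Br} H. Brezis, \emph{On a characterization of flow-invariant sets}, Comm. Pure Appl. Math. 23 (1970).

\bibitem{CKM} I. Chevyrev, A. Korepanov and I. Melbourne, \emph{Superdiffusive limits beyond the Marcus regime for deterministic fast-slow systems}, arXiv:2312.15734.

\bibitem{DP} A. Debussche and U. Pappalettera, \emph{Second order perturbation theory of two-scale systems in fluid dynamics}, arXiv:2206.07775.

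\bibitem{DHB} F. Delbaen, Y. Hu and X. Bao, \emph{Backward SDEs with superquadratic growth}, Probab. Theory Related Fields 150 (2011).

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi, \emph{Dissipative continuous Euler flows}, Invent. Math. 193 (2013).

\bibitem{DH} R. Denkert and U. Horst, \emph{Extended mean-field control problems with multi-dimensional singular controls}, arXiv:2308.04378.

\bibitem{EHS} T. Elgindi, W. Hu and V. \v Sver\'ak, \emph{On 2d incompressible Euler equations with partial damping}, Comm. Math. Phys. 355 (2017).

\bibitem{Fj} R. Fj{\o}rtoft, \emph{On the changes in the spectral distribution of kinetic energy for twodimensional, nondivergent flow}, Tellus 5 (1953).

\bibitem{FGPT} F. Flandoli, G. Guatteri, U. Pappalettera and G. Tessitore, \emph{On approximations of stochastic optimal control problems with an application to climate equations}, arXiv:2411.16491.

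\bibitem{FP} F. Flandoli and U. Pappalettera, \emph{2D Euler equations with Stratonovich transport noise as a large-scale stochastic model reduction}, J. Nonlinear Sci. 31 (2021).

\bibitem{Ha} K. Hasselmann, \emph{Stochastic climate models. Part I. Theory}, Tellus 28 (1976).

\bibitem{Is} P. Isett, \emph{H\"older Continuous Euler Flows in Three Dimensions with Compact Support in Time}, Princeton University Press, 2017.

\bibitem{KP} T. Kato and G. Ponce, \emph{Commutator estimates and the Euler and Navier--Stokes equations}, Comm. Pure Appl. Math. 41 (1988).

\bibitem{KRa} H. J. Kushner and K. M. Ramachandran, \emph{Nearly optimal singular controls for wideband noise driven systems}, SIAM J. Control Optim. 26 (1988).

\bibitem{KRu} H. J. Kushner and W. Runggaldier, \emph{Nearly optimal state feedback controls for stochastic systems with wideband noise disturbances}, SIAM J. Control Optim. 25 (1987).

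\bibitem{MTV} A. Majda, I. Timofeyev and E. Vanden-Eijnden, \emph{A mathematical framework for stochastic climate models}, Comm. Pure Appl. Math. 54 (2001).

\bibitem{ZLPH} W. Zhang, J. C. Latorre, G. A. Pavliotis and C. Hartmann, \emph{Optimal control of multiscale systems using reduced-order models}, arXiv:1406.3458.

\end{thebibliography}

\end{document}
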